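\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{test}{Test Procedure}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Pwr}{\mathrm{AnyPwr}}
\newcommand{\Sidak}{\v{S}id\'ak}

\title{\textbf{The Limiting Maximin Power for One True Rejection\\ with Weak Signals and Weak Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much power can be gained over the \Sidak{} and adjusted Bonferroni procedures in testing $n$ weakly correlated Normal means. Power is the probability of at least one true rejection. Datta and Dey showed that their power tends to one if $n_1$ means are at least a fixed $\mu>0$ and $(n_1/n)e^{\mu\sqrt{2\log n}}$ diverges. We let this quantity converge to $\theta e^{\mu^2/2}$ and find the limiting maximin power over all procedures with asymptotic strong familywise error control at level $\alpha$, the minimum being over the means and the weakly dependent covariances. The limit is explicit and below one, so the Datta--Dey condition is necessary. For $\theta\le1$ it equals $\alpha$. For $\theta>1$ it exceeds the power of \Sidak's procedure and is attained by one adaptive procedure. At $\alpha=0.05$ and $\theta=19$, the two powers are $0.95$ and $0.62$. This gain is almost the largest possible. Under independence, for arbitrary means with a vanishing proportion of false nulls, no permutation-equivariant procedure of level $0.05$ gains more than $0.3275$ in the limit, while $0.3273$ is attained. Both bounds tend to $1/e$ as $\alpha\to0$.
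\end{abstract}

\section{Introduction}

A large screening study may contain many effects, each too small to stand out. The first question is then whether even one of them can be named with the familywise error rate (FWER) under control. The probability of doing so is called AnyPwr.

\citet{DD} study this question for Normal statistics whose correlations at lag $m$ are $o(1/\log m)$, the condition of \citet{Berman}. They prove that the \Sidak{} procedure and an adjusted Bonferroni procedure have limiting FWER exactly $\alpha$ when the proportion of true nulls tends to one. Their Theorem 4.2 adds that AnyPwr tends to one if the $n_1$ nonzero means are at least $\mu>0$ and
\begin{equation}\label{DDcond}
\frac{n_1}{n}\,e^{\mu\sqrt{2\log n}}\longrightarrow\infty .
\end{equation}
Exactness shows that the common cutoff cannot usefully be lowered. It leaves open whether a different kind of procedure can weaken \eqref{DDcond}, or can do better when \eqref{DDcond} just fails.

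Several optimality results are close to this question. \citet{LRS} prove maximin properties of stepwise procedures among monotone rules. \citet{Rosset} formulate optimal FWER control, with AnyPwr among the objectives, as an infinite linear program and solve it for a few hypotheses. \citet{DH} develop that approach into a scalable algorithm. For independent statistics with $n_1=n^{1-\beta}$ and $\mu=\sqrt{2r\log n}$, \citet{CS} identify the discovery boundary $r=(1-\sqrt{1-\beta})^2$, which is also the boundary of the maximum test \citep{DJ}. That result separates possible from impossible discovery, and on its scale all fixed values of $\mu$ collapse to $r=0$. \citet{ACR} obtain exact risks on a boundary, but for the sum of the false discovery and false negative rates, which needs much stronger signals. We know of no earlier determination of the optimal AnyPwr on the boundary of \eqref{DDcond}.

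This paper determines it. The threshold \eqref{DDcond} cannot be improved, but the power on the threshold can. A common cutoff rejects a Poisson number of hypotheses, and it is better to reject a nearly constant number. We construct a procedure that does so and remains asymptotically valid for all means and all weakly dependent covariances. A matching bound shows that no procedure does better in the maximin sense. Under independence, the same bound limits the gain over \Sidak's procedure at every sparse configuration.

Section \ref{sec2} fixes the notation. Section \ref{sec3} contains the bound and the procedures attaining it. Section \ref{sec4} compares them with \Sidak's procedure, and Section \ref{sec5} treats both-sided tests. Section \ref{sec6} tabulates the limits, and Section \ref{sec7} lists open questions. All proofs are in the appendix.

\section{Preliminaries}\label{sec2}

Let $\Phi$ be the standard Normal c.d.f., $\bar\Phi=1-\Phi$ and $z_v=\bar\Phi^{-1}(v)$. We observe $X\sim N(\bm\mu,\Sigma)$ with $\bm\mu\in[0,\infty)^n$ and test
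\[
H_{0i}:\mu_i=0\quad\text{vs}\quad H_{1i}:\mu_i>0,\qquad 1\le i\le n .
\]
The true and false nulls have index sets $\I_0$ and $\I_1$, of sizes $n_0$ and $n_1$. Fix a non-increasing sequence $r_m\ge0$ with
\[
\gamma:=r_1<1,\qquad r_m\log m\to0 .
\]
Let $\W_n$ be the set of $n\times n$ correlation matrices with $|\rho_{ij}|\le r_{|i-j|}$ for $i\ne j$. This is the weak dependence condition of \citet{DD}. The identity matrix $I$ belongs to $\W_n$.

A \emph{procedure} is any measurable, possibly randomized, rule for choosing the rejected set. FWER and AnyPwr are the probabilities that this set meets $\I_0$ and $\I_1$, respectively. Fix $\alpha\in(0,1)$. A sequence of procedures is \emph{valid} if
\[
\limsup_{n\to\infty}\ \sup_{\bm\mu}\ \sup_{\Sigma\in\W_n}\FWER(\bm\mu,\Sigma)\le\alpha .
\]
We write $\overline{\FWER}(\bm\mu)$ and $\overline{\Pwr}(\bm\mu)$ for the averages over all permutations of $\bm\mu$, with $\Sigma=I$. For a permutation-equivariant procedure the averaging has no effect.

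Put $P_i=\bar\Phi(X_i)$, $T_i=nP_i$ and $\tau=-\log(1-\alpha)$. The adjusted Bonferroni and \Sidak{} procedures reject when $T_i<\tau_n$, where $\tau_n=\tau$ and $\tau_n=n\{1-(1-\alpha)^{1/n}\}$, respectively. In both cases $\tau_n\le\tau$ and $\tau_n\to\tau$. Everything said below about \Sidak's procedure applies to both.

The density of $P_i$ is $f_i(v)=\exp(\mu_iz_v-\mu_i^2/2)$. It is non-increasing in $v$. For fixed $t>0$, Mills' inequality gives, uniformly in $\mu_i$,
\begin{equation}\label{small}
\frac{f_i(t/n)}{n}\le\frac{\exp(z_{t/n}^2/2)}{n}=O\big((\log n)^{-1/2}\big).
\end{equation}

We say that $n_1\ge1$ and $\mu>0$, both allowed to depend on $n$, are in the \emph{boundary regime} with parameter $\theta\in[0,\infty)$ if
\begin{equation}\label{regime}
\frac{n_1}{n}\to0,\qquad \mu=o\Big(\frac{\sqrt{\log n}}{\log\log n}\Big),\qquad \frac{n_1}{n}\,e^{\mu\sqrt{2\log n}-\mu^2/2}\to\theta .
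\end{equation}
If $\mu$ is fixed and \eqref{DDcond} fails, then \eqref{regime} holds along a subsequence. Let $\Theta_n$ be the set of mean vectors with exactly $n_1$ nonzero entries, each at least $\mu$. Let $\bm\mu^\circ$ denote any member of $\Theta_n$ whose nonzero entries all equal $\mu$.

\section{Main Results}\label{sec3}

The following \emph{Poisson model} explains the form of the answer. Let $Y_1<Y_2<\cdots$ be a Poisson process of rate $s=1+\theta$. Label its points independently as non-null or null, with probabilities
\[
p=\frac{\theta}{1+\theta},\qquad q=\frac1{1+\theta}.
\]
This is the limit of the smallest $T_i$ at $\bm\mu^\circ$. The positions of the points say nothing about their labels. Rejecting any $k$ of them therefore gives FWER $1-p^k$ and AnyPwr $1-q^k$, where $0^0=1$.

For $\theta\le1$ define $\Psi_\theta(x)=x$ on $[0,1]$. For $\theta\ge1$, join the points $(1-p^k,1-q^k)$ by straight lines. That is, $\Psi_\theta(1)=1$ and
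\begin{equation}\label{Psi}
\Psi_\theta(x)=1-q^k+\theta^{1-k}(x-1+p^k)\quad\text{for } 1-p^k\le x\le1-p^{k+1},\quad k=0,1,\dots
\end{equation}
In particular, $\Psi_\theta(\alpha)=\alpha\theta$ for $1\le\theta\le1/\alpha-1$.

Each $\Psi_\theta$ is increasing, concave and Lipschitz with constant $\max(1,\theta)$, and satisfies $\Psi_\theta(1-p^k)\ge1-q^k$. The value $\Psi_\theta(x)$ is continuous in $\theta$. It is also non-decreasing in $\theta$, because raising $\theta$ moves each vertex up and to the left.

We begin with a bound for an arbitrary mean vector. For $i\in\I_1$ put
\begin{equation}\label{defs}
a_i=\int_0^1\min\{f_i(v),f_i(\tau_n/n)\}\,dv,\qquad h_i=\frac{f_i(\tau_n/n)}{a_i},
\end{equation}
and let $w_n=\prod_{i\in\I_1}a_i$ and $\vartheta_n=n^{-1}\sum_{i\in\I_1}h_i$.

\begin{proposition}\label{master}
Consider mean vectors $\bm\mu=\bm\mu^{(n)}$ with $n_0/n\to1$, $w_n\to w>0$ and $\vartheta_n\to\vartheta<\infty$. Every sequence of procedures with $\limsup\overline{\FWER}(\bm\mu)\le\alpha$ satisfies
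\[
\limsup_{n\to\infty}\overline{\Pwr}(\bm\mu)\le1-w+w\,\Psi_\vartheta\big(\min\{1,\alpha/w\}\big).
\]
\end{proposition}

The procedures here may use all $n$ observations and may know the means up to permutation. At $\bm\mu^\circ$ we have $w=1$ and $\vartheta=\theta$, which gives the first main result.

\begin{theorem}\label{lower}
In the boundary regime \eqref{regime}, every sequence of procedures with $\limsup\overline{\FWER}(\bm\mu^\circ)\le\alpha$ satisfies
\[
\limsup_{n\to\infty}\overline{\Pwr}(\bm\mu^\circ)\le\Psi_\theta(\alpha)<1 .
\]
\end{theorem}

To attain this bound we estimate the rate $s$ from p-values slightly larger than the smallest ones. Let $\Gamma_j$ be the c.d.f.\ of the Gamma$(j,1)$ distribution. For $s\ge1$, $j\ge1$ and $t\ge0$, define
\[
A_s(j,t)=1-\Big(1-\frac1s\Big)^{j-1}\Big(1-\frac{\Gamma_j(st)}{s}\Big).
\]
Let $T_{(1)}<\dots<T_{(n)}$ be the ordered $T_i$. Ties have probability zero.

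\begin{test}[Adaptive count]\label{proc1}
Put $L=\log n$ and
\[
\hat s=\max\big\{1,\ L^{-1}\#\{i:L<T_i\le2L\}\big\}.
\]
Reject the hypothesis of rank $j$ if $A_{\hat s}(j,T_{(j)})\le\alpha$.
\end{test}

When $\hat s$ is given, the number of rejections is one of two consecutive integers. The procedure uses no knowledge of $\mu$, $n_1$, $\Sigma$ or $(r_m)$.

\begin{theorem}\label{upper}
Test Procedure \ref{proc1} is valid. In the boundary regime \eqref{regime} with $\theta\ge1$, it satisfies
\[
\lim_{n\to\infty}\ \inf_{\bm\mu\in\Theta_n}\ \inf_{\Sigma\in\W_n}\Pwr(\bm\mu,\Sigma)=\Psi_\theta(\alpha).
\]
In the same regime, $\FWER(\bm\mu^\circ,\Sigma)\to\alpha$ and $\Pwr(\bm\mu^\circ,\Sigma)\to\Psi_\theta(\alpha)$ uniformly over $\Sigma\in\W_n$.
\end{theorem}

For $\theta\le1$, the bound is attained by rejecting everything with probability $\alpha$ and nothing otherwise. The maximin problem is thus solved for every $\theta$.

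\begin{corollary}\label{maximin}
In the boundary regime \eqref{regime}, the largest value of
\[
\limsup_{n\to\infty}\ \inf_{\bm\mu\in\Theta_n}\ \inf_{\Sigma\in\W_n}\Pwr(\bm\mu,\Sigma)
\]
over valid sequences of procedures is $\Psi_\theta(\alpha)$. In particular, for fixed $\mu$, no valid sequence has AnyPwr tending to one uniformly over $\Theta_n\times\W_n$ unless \eqref{DDcond} holds.
\end{corollary}

\begin{remark}
For $0<\theta\le1$ there are $n^{1-o(1)}$ signals. Their presence is easy to detect, since $\hat s\to1+\theta$ at $\bm\mu^\circ$ and $\hat s\to1$ under the global null. Even so, the limiting maximin AnyPwr is that of a rule which ignores the data.
\end{remark}

The gain does not rely on the error control being only asymptotic. Under independence, a simpler rule attains the linear part of the envelope and controls FWER for every $n$.

\begin{test}[Simes gate]\label{proc2}
If $T_{(j)}\le j\alpha$ for some $j$, that is, if the test of \citet{Simes} rejects the global null, reject the hypothesis of rank one. Reject nothing else.
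\end{test}

\begin{theorem}\label{simes}
Let $\Sigma=I$. Test Procedure \ref{proc2} has $\FWER\le\alpha n_0/n$ for all $n$ and $\bm\mu$. In the boundary regime \eqref{regime} with $1\le\theta\le1/\alpha-1$, its AnyPwr at $\bm\mu^\circ$ tends to $\alpha\theta=\Psi_\theta(\alpha)$.
\end{theorem}

The error bound in Theorem \ref{simes} is a short consequence of the support line lemma of \citet{SXF} and the monotonicity of the densities $f_i$.

\section{Power Analysis}\label{sec4}

Write $\Pwr_{Sid}$ for the power of \Sidak's procedure. We first compute it on the boundary.

\begin{proposition}\label{sidak}
In the boundary regime \eqref{regime}, $\Pwr_{Sid}(\bm\mu^\circ,\Sigma)\to1-(1-\alpha)^\theta$ uniformly over $\Sigma\in\W_n$. This limit is strictly less than $\Psi_\theta(\alpha)$ unless $\theta=1$.
\end{proposition}

One might expect larger gains with stronger signals, or with a mixture of strengths. The next theorem shows that such configurations add very little. Define
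\[
G_0(\alpha)=(1-\alpha)^{1/\alpha-1}-\alpha,\qquad
G(\alpha)=\max\Big\{\alpha,\ \frac{\alpha}{e(1-\alpha)\tau}-\alpha\Big\}.
\]
Both tend to $1/e$ as $\alpha\to0$.

\begin{theorem}\label{gap}
Let $0<\alpha\le1/2$ and $\Sigma=I$.
\begin{enumerate}
\item[(i)] For any mean vectors $\bm\mu=\bm\mu^{(n)}$ with $n_0/n\to1$, and any procedures with $\limsup\overline{\FWER}(\bm\mu)\le\alpha$,
\[
\limsup_{n\to\infty}\big\{\overline{\Pwr}(\bm\mu)-\Pwr_{Sid}(\bm\mu,I)\big\}\le G(\alpha).
\]
\item[(ii)] Equality holds for some mean vectors and procedures satisfying the assumptions of (i).
\item[(iii)] At $\bm\mu^\circ$, in the boundary regime with $\theta=1/\alpha-1$, the gain of each of Test Procedures \ref{proc1} and \ref{proc2} over \Sidak's procedure tends to $G_0(\alpha)$.
\end{enumerate}
\end{theorem}

The procedures in (ii) need only control FWER at the permutations of the given means. Among valid procedures, the largest gain in (i) lies between $G_0(\alpha)$ and $G(\alpha)$.

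\begin{remark}
We do not claim that Test Procedure \ref{proc1} dominates \Sidak's procedure everywhere. Its loss in AnyPwr is, however, at most $\alpha+o(1)$, uniformly over all $\bm\mu$ and $\Sigma\in\W_n$. Indeed $A_s(1,t)=(1-e^{-st})/s\le1-e^{-t}$, so it rejects rank one whenever \Sidak's procedure rejects anything. That rejection is false with probability at most $\alpha+o(1)$.
\end{remark}

\section{Extension to Both-sided Testing}\label{sec5}

Now let $\bm\mu\in\mathbb R^n$ and $H_{1i}:\mu_i\ne0$. We make four changes to the definitions.
\begin{itemize}
\item The p-values are $P_i=2\bar\Phi(|X_i|)$, with densities $f_i(v)=e^{-\mu_i^2/2}\cosh(\mu_iz_{v/2})$.
\item The nonzero entries of a vector in $\Theta_n$ are at least $\mu$ in absolute value.
\item The averages $\overline{\FWER}$ and $\overline{\Pwr}$ run over coordinatewise sign changes as well as permutations.
\item The last limit in \eqref{regime} is $2\theta$ in place of $\theta$.
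\end{itemize}
The both-sided procedures of \citet{DD} again reject when $T_i<\tau_n$, for some $\tau_n\le\tau$ tending to $\tau$.

\begin{theorem}\label{two}
With these changes, Propositions \ref{master} and \ref{sidak}, Theorems \ref{lower}, \ref{upper}, \ref{simes} and \ref{gap}, and Corollary \ref{maximin} hold for the both-sided problem.
\end{theorem}

On the boundary, not knowing the signs thus has the same effect as halving the number of signals.

\section{Numerical Illustrations}\label{sec6}

Tables \ref{tab1} and \ref{tab2} give rounded values of the limits proved above. They come from the formulas and are not finite-sample simulations.

\begin{table}[ht]
\centering
\caption{Limiting AnyPwr in the boundary regime, for $\alpha=0.05$}\label{tab1}
\begin{tabular}{lcccccccc}
\toprule
$\theta$ & 0.5 & 1 & 2 & 5 & 10 & 19 & 30 & 50\\
\midrule
\Sidak & 0.0253 & 0.0500 & 0.0975 & 0.2262 & 0.4013 & 0.6226 & 0.7854 & 0.9231\\
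$\Psi_\theta(\alpha)$ & 0.0500 & 0.0500 & 0.1000 & 0.2500 & 0.5000 & 0.9500 & 0.9855 & 0.9998\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{The gain over \Sidak's procedure in Theorem \ref{gap}}\label{tab2}
\begin{tabular}{lccc}
\toprule
$\alpha$ & 0.10 & 0.05 & 0.01\\
\midrule
Attained gain $G_0(\alpha)$ & 0.28742 & 0.32735 & 0.35973\\
Upper bound $G(\alpha)$ & 0.28796 & 0.32748 & 0.35973\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec7}

The condition \eqref{DDcond} is the right one over the weakly dependent class. On its boundary, however, two procedures with the same limiting FWER $0.05$ can differ in power by almost one third.

Three questions remain. First, our impossibility results are proved at $\Sigma=I$. This suffices for the maximin problem, but a particular known $\Sigma$ may allow more, as it does in signal detection \citep{HJ}. Second, for $\mu$ of order $\sqrt{\log n}$ we have the bounds of Proposition \ref{master} and Theorem \ref{gap}, but not the exact envelope. Third, we give no rates of convergence, and these may be slow.

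\appendix
\section*{Appendix}

\section{Proofs of the results in Section \ref{sec3}}

\subsection{Proof of Proposition \ref{master}}

\emph{Step 1: reduction to bounded densities.} Averaging over permutations amounts to drawing independent $P_i\sim f_i$ and showing them to the procedure in uniformly random order. The ranks of the displayed values form a uniform permutation, independent of $(P_1,\dots,P_n)$. Hence the set $S$ of rejected ranks is a function of the order statistics $v=(v_1<\dots<v_n)$ and of independent randomness.

For $i\in\I_1$, let $g_i=\min\{f_i,f_i(\tau_n/n)\}/a_i$. This is a density bounded by $h_i$, and $f_i$ is a mixture giving weight $a_i$ to $g_i$. With probability $w_n$, every non-null p-value is drawn from its component $g_i$. Let $\QQ$ be the law conditional on this event. Let $x_n$ and $y_n$ be the $\QQ$-probabilities of at least one false and at least one true rejection. Then
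\[
\overline{\FWER}\ge w_nx_n,\qquad \overline{\Pwr}\le1-w_n+w_ny_n .
\]
By the monotonicity and continuity of $\Psi$, it suffices to show, for each $\theta>\vartheta$, that
\begin{equation}\label{goal}
y_n\le\Psi_\theta(x_n)+o(1).
\end{equation}
Fix such a $\theta$, with its $p$ and $q$. Choose $\varepsilon>0$ with $\vartheta<(1-2\varepsilon)\theta$, and fix an integer $K\ge1$.

\emph{Step 2: a likely event.} Since $a_i\ge w_n$, \eqref{small} gives $\max_ih_i/n\to0$. Let
\[
\mathcal G=\Big\{\sum_{l\in\I_0}g_i(P_l)\ge(1-\varepsilon)n_0\ \text{ for all }i\in\I_1\Big\}.
\]
For each $i$ the summands are independent and nonnegative, with mean one and second moment at most $h_i$. Thus $\EE e^{-\lambda g_i(P_l)}\le\exp(-\lambda+\lambda^2h_i/2)$ for $\lambda>0$. Chernoff's bound and $e^{-x}\le2/x^2$ give
\[
\QQ(\mathcal G^c)\le\sum_{i\in\I_1}\exp\Big(-\frac{\varepsilon^2n_0}{2h_i}\Big)
\le\frac{8\,n\vartheta_n\max_ih_i}{\varepsilon^4n_0^2}\longrightarrow0 .
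\]
Write $\QQ_v$ for the law given $v$, and put $\delta=\QQ_v(\mathcal G^c)$. Then $\EE_\QQ\delta\to0$.

\emph{Step 3: moving one signal.} Let $\sigma(i)$ be the rank of $P_i$ for $i\in\I_1$. Under $\QQ_v$, the injection $\sigma$ has probability proportional to $\prod_{i\in\I_1}g_i(v_{\sigma(i)})$. Call a rank null if it lies outside the range of $\sigma$. Given $v$, the event $\mathcal G$ is determined by $\sigma$.

Take a set $J$ of fewer than $K$ ranks, a rank $j\notin J$, and an event $E$ specifying which ranks of $J$ are null. Fix $i\in\I_1$, and let $\sigma\in E\cap\mathcal G$ have $\sigma(i)=j$. For each null rank $l\notin J$, obtain $\sigma^l$ from $\sigma$ by changing $\sigma(i)$ to $l$. Then $\sigma^l\in E$, and $j$ is null under $\sigma^l$. For all large $n$, whatever $v$ may be,
\[
\sum_l\QQ_v(\sigma^l)\ge\QQ_v(\sigma)\,\frac{\sum_lg_i(v_l)}{h_i}
\ge\QQ_v(\sigma)\,\frac{(1-\varepsilon)n_0-Kh_i}{h_i}
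\ge\QQ_v(\sigma)\,\frac{(1-2\varepsilon)n}{h_i}.
\]
For fixed $i$ and $j$, the map $(\sigma,l)\mapsto\sigma^l$ is injective. Therefore
\[
\QQ_v(E,\ \mathcal G,\ \sigma(i)=j)\le\frac{h_i}{(1-2\varepsilon)n}\,\QQ_v(E,\ j\text{ null}).
\]
Summing over $i$ gives $\QQ_v(E,\ j\text{ non-null})\le\theta\,\QQ_v(E,\ j\text{ null})+\delta$ for large $n$. These two probabilities add up to $\QQ_v(E)$, so
\begin{equation}\label{switch}
\QQ_v(E,\ j\text{ non-null})\le p\,\QQ_v(E)+\delta,\qquad
\QQ_v(E,\ j\text{ null})\ge q\,\QQ_v(E)-\delta .
\end{equation}

\emph{Step 4: conclusion.} For a set $S$ of ranks, let $x_S$ and $y_S$ be the $\QQ_v$-probabilities that $S$ contains a null rank and a non-null rank. If $|S|=k\le K$, then $k$ applications of \eqref{switch} give
\[
x_S\ge1-p^k-K\delta,\qquad y_S\le1-q^k+K\delta .
\]
If $|S|>K$, a subset of size $K$ shows that $x_S\ge1-p^K-K\delta$. With $C=\max(1,\theta)$, both cases yield
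\[
y_S\le\Psi_\theta(x_S)+(C+1)K\delta+Cp^K .
\]
The rejected set is independent of $\sigma$ given $v$. Jensen's inequality therefore gives $y_n\le\Psi_\theta(x_n)+Cp^K+o(1)$. Since $K$ is arbitrary, \eqref{goal} follows. \qed

\subsection{Proof of Theorem \ref{lower}}

Let $f$ and $F$ be the density and c.d.f.\ of a p-value with mean $\mu$. Uniformly for $1/\log n\le t\le2\log n$,
\[
z_{t/n}=\sqrt{2\log n}+O\big(\log\log n/\sqrt{\log n}\big).
\]
Since $\mu=o(z_{t/n})$, Mills' ratio gives $F(t/n)=\bar\Phi(z_{t/n}-\mu)\sim(t/n)f(t/n)$. By \eqref{regime}, uniformly on the same range,
\begin{equation}\label{flat}
\frac{n_1}{n}f(t/n)\to\theta,\qquad \frac{n_1F(t/n)}{t}\to\theta .
\end{equation}
At $\bm\mu^\circ$ we have $1-a_i=F(\tau_n/n)-(\tau_n/n)f(\tau_n/n)$, so $n_1(1-a_i)\to0$. Hence $w_n\to1$ and $\vartheta_n\to\theta$, and Proposition \ref{master} applies. Finally, $\Psi_\theta$ is strictly increasing, so $\Psi_\theta(\alpha)<1$. \qed

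\subsection{Two lemmas on weak dependence}

We need estimates that are uniform in the means. The split into near and distant pairs follows the idea of \citet{Berman}; see \citet{Husler} for unequal thresholds. Constants $C$ may change from line to line.

Given $x_1,\dots,x_n\in[0,1]$, put $M=\sum_ix_i$ and $\kappa=(1-\gamma)/(1+\gamma)$. For $i\ne j$ let
\[
\ell_{ij}=\log\frac{e}{\min(x_i,x_j)},\qquad
u_{ij}=r_{|i-j|}\,\ell_{ij}\,(x_ix_j)^{1/(1+r_{|i-j|})},
\]
with $u_{ij}=0$ if $x_ix_j=0$.

\begin{lemma}\label{sum}
If $x_j\le x_i$, then $u_{ij}\le Cx_ix_j^{\kappa/2}$, where $C$ depends only on $\gamma$. For every $\varepsilon>0$ there is an integer $d$, depending only on $\varepsilon$ and $(r_m)$, such that $\sum_{j-i>d}u_{ij}\le\varepsilon(M+M^2)$.
\end{lemma}

\begin{proof}
If $0<x_j\le x_i$, then $(x_ix_j)^{1/(1+\gamma)}\le x_ix_j^\kappa$, and $x_j^{\kappa/2}\log(e/x_j)$ is bounded. This proves the first claim.

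For the second, label each pair so that $x_j\le x_i$, and put $m=|i-j|>d$. If $x_j<m^{-4/\kappa}$, then $u_{ij}\le Cx_im^{-2}$. These pairs contribute at most $2CM/d$. For the other pairs,
\[
r_m\ell_{ij}\le\eta_d:=\sup_{m>d}r_m(1+4\kappa^{-1}\log m),\qquad
(x_ix_j)^{1/(1+r_m)}\le x_ix_je^{2\eta_d}.
\]
They contribute at most $\eta_de^{2\eta_d}M^2$, and $\eta_d\to0$ as $d\to\infty$.
\end{proof}

\begin{lemma}\label{dep}
Take any sequences of mean vectors, matrices $\Sigma\in\W_n$ and index sets $\J\subset\{1,\dots,n\}$.
\begin{enumerate}
\item[(a)] Let $N=\#\{i\in\J:T_i\in B_n\}$ for Borel sets $B_n$. If $b_n\to\infty$ and $\EE N=O(b_n)$, then $(N-\EE N)/b_n\to0$ in probability.
\item[(b)] Fix $0<t_1<\dots<t_k$. Suppose that $\sum_{i\in\J}\PP(T_i\le t_k)$ is bounded and $\max_{i\in\J}\PP(T_i\le t_k)\to0$. Then the total variation distance between the laws of $(\mathbf 1\{T_i\le t_l\})_{i\in\J,\,l\le k}$ under $\Sigma$ and under $I$ tends to zero.
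\end{enumerate}
\end{lemma}

\begin{proof}
In both parts set $x_i=0$ for $i\notin\J$.

(a) Let $x_i=\PP(T_i\in B_n)$ for $i\in\J$. Gaussian hypercontractivity \citep{Nelson} states that a standard bivariate Normal pair $(U,V)$ with correlation at most $r$ in absolute value satisfies
\[
\PP(U\in B,\ V\in B')\le\{\PP(U\in B)\,\PP(V\in B')\}^{1/(1+r)} .
\]
With $r=r_{|i-j|}$, the covariance of the $i$-th and $j$-th indicators is thus at most $(x_ix_j)^{1/(1+r)}-x_ix_j\le2u_{ij}$. It is also at most $x_i$. Lemma \ref{sum} gives $\operatorname{Var}N\le(2d+1)M+4\varepsilon(M+M^2)$, where $M=\EE N$. Since $\varepsilon$ is arbitrary, $\operatorname{Var}N=o(b_n^2)$.

(b) Let $Z=X-\bm\mu$. We use the Normal comparison inequality in the following form \citep[Section 1]{Piterbarg}. If the $i$-th axis is cut at a finite set $C_i$, and $B$ is a union of cells of the resulting grid, then
\[
|\PP_\Sigma(Z\in B)-\PP_I(Z\in B)|\le2\sum_{i<j}|\rho_{ij}|\sum_{c\in C_i,\,c'\in C_j}\int_0^1\phi_2(c,c';h\rho_{ij})\,dh .
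\]
Here $\phi_2(\cdot,\cdot;\rho)$ is the standard bivariate Normal density. (The inequality comes from differentiating along $I+h(\Sigma-I)$, since the mixed second differences of $\mathbf 1_B$ are at most $2$ in absolute value.)

For $i\in\J$, let $x_i=\PP(T_i\le t_k)$, and let $C_i$ contain the thresholds for $Z_i$ that define the events $\{T_i\le t_l\}$. Let $C_i$ be empty otherwise. Each $c\in C_i$ has $\bar\Phi(|c|)\le x_i$, so Mills' ratio gives $e^{-c^2/2}\le Cx_i\sqrt{\log(e/x_i)}$. Also
\[
\phi_2(c,c';h\rho_{ij})\le C\exp\Big\{-\frac{c^2+c'^2}{2(1+r_{|i-j|})}\Big\}.
\]
The total variation distance is therefore at most $C\sum_{i<j}u_{ij}$. By Lemma \ref{sum}, this is at most $CdM\max_ix_i^{\kappa/2}+C\varepsilon(M+M^2)$. Let $n\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

\emph{Step 1: the Poisson model.} Let $s\ge1$, $q=1/s$ and $p=1-q$. As $t$ increases, $A_s(j,t)$ increases from $1-p^{j-1}$ to $1-p^j$. So $A_s(j,t)$ is non-decreasing in both $j$ and $t$, and it is continuous in $s$. The rejected ranks therefore form an initial segment. A rejected rank $j$ satisfies $(1-1/\hat s)^{j-1}\ge1-\alpha$, so
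\begin{equation}\label{count}
\text{the number of rejections is at most }1+\tau\hat s .
\end{equation}

In the Poisson model of rate $s$, the null and non-null points form independent Poisson processes of rates $1$ and $s-1$. Let $J_0$ and $J_1$ be the ranks of their first points. For each $j$, the variable $A_s(j,Y_j)$ is uniform on $[1-p^{j-1},1-p^j]$ and independent of the labels. Since $\PP(J_0=j)=p^{j-1}q$ and $\PP(J_1=j)=q^{j-1}p$,
\begin{equation}\label{ideal}
A_s(J_0,Y_{J_0})\text{ is uniform on }[0,1],\qquad
A_s(J_1,Y_{J_1})\text{ has c.d.f. }\Psi_{s-1}\text{ if }s\ge2 .
\end{equation}

\emph{Step 2: subsequences.} Take arbitrary sequences of means and of matrices in $\W_n$. It suffices to prove each bound along a further subsequence of any given subsequence. For $b=0,1$ let
\[
N_b(t)=\#\{i\in\I_b:T_i\le t\},\qquad T^b=\min_{i\in\I_b}T_i .
\]
The function $\Lambda_n(t)=\EE N_1(t)$ is concave and vanishes at zero. Put
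\[
s_n=L^{-1}\EE\,\#\{i:L<T_i\le2L\}=\frac{n_0}{n}+\frac{\Lambda_n(2L)-\Lambda_n(L)}{L}.
\]
Concavity gives the inequality that makes the estimate $\hat s$ safe to use:
\begin{equation}\label{slope}
\Lambda_n'(t)\ge s_n-1\qquad(0<t\le L).
\end{equation}
By Lemma \ref{dep}(a), $\hat s/\max(1,s_n)\to1$ in probability. We may assume that
\[
n_0/n\to\pi_0,\qquad \max(1,s_n)\to s\in[1,\infty],\qquad \Lambda_n(1)\to\lambda\in[0,\infty].
\]
By Lemma \ref{dep}(b), $\PP(T^0>t)\to e^{-\pi_0t}$ for every $t>0$.

\emph{Step 3: validity when $\lambda=\infty$.} For every $t>0$, concavity gives $\Lambda_n(t)\to\infty$. Lemma \ref{dep}(a) then gives $N_1(t)/\Lambda_n(t)\to1$ in probability. Fix $t>\tau$. With probability tending to one, $N_1(t)>1+\tau\hat s$. This is immediate if $s<\infty$, and follows from $\Lambda_n(t)\ge(s_n-1)t$ if $s=\infty$. On this event, \eqref{count} shows that every rejected hypothesis has $T_i\le t$. Hence $\limsup\FWER\le1-e^{-t}$. Let $t\downarrow\tau$.

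\emph{Step 4: validity when $\lambda<\infty$.} Now $s<\infty$ by \eqref{slope}. Let
\[
\J=\{i\in\I_1:\PP(T_i\le1)\le(\log n)^{-1/4}\},\qquad \tilde N(t)=\#\{i\in\J:T_i\le t\}.
\]
Only $O((\log n)^{1/4})$ indices of $\I_1$ are discarded. By \eqref{small}, together they contribute $o(1)$ to $\Lambda_n'(t)$ for fixed $t$. Since $\EE\tilde N(t)$ is concave, \eqref{slope} gives
\begin{equation}\label{mean}
\liminf\EE\tilde N(t)\ge(s-1)t .
\end{equation}
Moreover, $\EE\tilde N(t)$ is bounded, and $\max_{i\in\J}\PP(T_i\le t)\to0$ by \eqref{small}. So Lemma \ref{dep}(b) applies to $\I_0\cup\J$. At any finite set of times, $N_0$ and $\tilde N$ are thus within $o(1)$ in total variation of independent Poisson processes with the same means.

Fix $0=t_0<t_1<\dots<t_k<t_{k+1}=\infty$. A false rejection requires $A_{\hat s}(1+N_1(T^0),T^0)\le\alpha$. On the event $t_l<T^0\le t_{l+1}$, this implies $A_{\hat s}(1+\tilde N(t_l),t_l)\le\alpha$, which is a closed condition on $(\hat s,\tilde N(t_l))$. Define the non-increasing function
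\[
H(t)=\PP\big\{A_s\big(1+\mathrm{Poisson}((s-1)t),\,t\big)\le\alpha\big\}.
\]
Let $\xi$ be standard exponential, with $\xi/0=\infty$. From $\hat s\to s$ and \eqref{mean} we get
\[
\limsup\FWER\le\sum_{l=0}^kH(t_l)\,\PP(t_l<\xi/\pi_0\le t_{l+1})\le\sum_{l=0}^kH(t_l)\,\PP(t_l<\xi\le t_{l+1}).
\]
As the mesh tends to zero and $t_k\to\infty$, the last sum tends to $\EE H(\xi)$. This equals $\PP\{A_s(J_0,Y_{J_0})\le\alpha\}$, which is $\alpha$ by \eqref{ideal}. Validity is proved.

\emph{Step 5: power.} Now assume \eqref{regime} with $\theta\ge1$, and let $\bm\mu\in\Theta_n$. Then $\pi_0=1$ and $n_1=n^{1-o(1)}$.

If $\lambda=\infty$, Step 3 shows that $T^1\to0$ in probability. With probability tending to one, rank one is then non-null, and it is rejected because $A_{\hat s}(1,t)\le t$. So $\Pwr\to1$.

Suppose $\lambda<\infty$, and put $z=z_{2L/n}$. An index with $\mu_i>z$ has $\PP(T_i\le2L)\ge1/2$. There are thus at most $2\Lambda_n(2L)\le4L\Lambda_n(1)=o(n_1)$ such indices. The function $e^{mz-m^2/2}$ increases in $m\in[0,z]$, so the remaining signals and \eqref{flat} give $\liminf\Lambda_n'(2L)\ge\theta$. Hence $s\ge1+\theta\ge2$.

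Let $\tilde T=\min_{i\in\J}T_i$. On the event $t_l<\tilde T\le t_{l+1}$ with $l<k$, a true rejection occurs whenever
\[
A_{\hat s}\big(1+N_0(t_{l+1}),t_{l+1}\big)<\alpha .
\]
This is an open condition on $(\hat s,N_0(t_{l+1}))$. By Step 4, the cell containing $\tilde T$ is asymptotically independent of the null counts, and $\liminf\PP(\tilde T\le t)\ge1-e^{-(s-1)t}$. The function $H_1(t)=\PP\{A_s(1+\mathrm{Poisson}(t),t)<\alpha\}$ is non-increasing. Therefore
\[
\liminf\Pwr\ge\sum_{l=0}^{k-1}H_1(t_{l+1})\,\PP\big(t_l<\xi/(s-1)\le t_{l+1}\big).
\]
Refining the partition and using \eqref{ideal} gives $\liminf\Pwr\ge\Psi_{s-1}(\alpha)\ge\Psi_\theta(\alpha)$.

\emph{Step 6: equal means.} At $\bm\mu^\circ$, \eqref{flat} gives $s=1+\theta$ and $\Lambda_n(t)\to\theta t$. Also $\J=\I_1$ for large $n$. The two counting processes thus converge to those of the Poisson model. Repeat Steps 4 and 5 with the opposite endpoint of each cell, interchanging the open and closed conditions. The laws in \eqref{ideal} are continuous, so this gives the reverse inequalities. Hence $\FWER\to\alpha$ and $\Pwr\to\Psi_\theta(\alpha)$. \qed

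\subsection{Proof of Theorem \ref{simes}}

Put $T_{(0)}=0$, and let $R$ be the largest maximizer of $\alpha j-T_{(j)}$ over $0\le j\le n$. The procedure rejects exactly when $R\ge1$. The lemma of \citet{SXF} says that a given true null $i$ has rank $R$ with probability at most $\alpha/n$. We include a proof.

Fix all values other than $T_i=t$, and set
\[
V(t)=\max_{x\ge0}\big[\alpha\,\#\{l:T_l\le x\}-x\big].
\]
This function is non-increasing, and its total decrease is at most $\alpha$. If $t$ differs from the other values and $i$ has rank $R$, then $V(t-h)\ge V(t)+h$ for small $h>0$. So $V'(t)\le-1$ at almost every such $t$, and these $t$ form a set of measure at most $\alpha$. Since $T_i$ is uniform on $(0,n)$, the lemma follows.

Now condition on the order statistics, which determine $R$, and suppose $R\ge1$. Consider an assignment of hypotheses to ranks in which rank one is null and rank $R$ is not. Exchanging these two hypotheses does not decrease its probability, since each $f_i$ is non-increasing. Rank one is therefore no more likely to be null than rank $R$. Hence
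\[
\FWER\le\PP(R\ge1,\ \text{rank $R$ is null})\le\alpha n_0/n .
\]

At $\bm\mu^\circ$, independence and \eqref{flat} show that the labelled points $T_i$ converge on bounded intervals to the Poisson model with $s=1+\theta$. For every $K$ this gives
\[
\liminf\Pwr\ge p\,\PP(Y_j<\alpha j\text{ for some }j\le K).
\]
The ballot theorem for the Poisson process \citep{Takacs} states that $\PP(Y_j<\alpha j\text{ for some }j\ge1)=\min(1,\alpha s)$. Here $\alpha s\le1$, so $\liminf\Pwr\ge p\alpha s=\alpha\theta$. Theorem \ref{lower} supplies the reverse inequality. \qed

\section{Proofs of the results in Section \ref{sec4}}

\subsection{Proof of Proposition \ref{sidak}}

By \eqref{flat} and Lemma \ref{dep}(b), $\PP(T^1>t)\to e^{-\theta t}$ for each $t>0$, along any sequence in $\W_n$. Since $\tau_n\to\tau$, the power tends to $1-(1-\alpha)^\theta$. For $\theta<1$ this is less than $\alpha$.

For $\theta>1$, let $K$ be Poisson with mean $(1+\theta)\tau$. Then $\EE(1-p^K)=\alpha$ and
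\[
1-(1-\alpha)^\theta=\EE(1-q^K)=\EE\,\Psi_\theta(1-p^K)<\Psi_\theta(\alpha).
\]
Jensen's inequality is strict here because $K$ takes every nonnegative integer value and the slopes in \eqref{Psi} are distinct. \qed

\subsection{Proof of Theorem \ref{gap}}

(i) Pass to a subsequence along which the gain converges to its upper limit $D$, with $w_n\to w\in[0,1]$ and $\vartheta_n\to\vartheta\in[0,\infty]$. By \eqref{defs}, $\PP(T_i\ge\tau_n)=a_i(1-\tau_nh_i/n)$ for $i\in\I_1$. Independence gives
\[
1-\Pwr_{Sid}\le w_ne^{-\tau_n\vartheta_n}.
\]
If $w=0$ or $\vartheta=\infty$, then $D\le0$. Otherwise Proposition \ref{master} gives
\begin{equation}\label{D}
D\le w\,\Psi_\vartheta\big(\min\{1,\alpha/w\}\big)-w\big(1-e^{-\tau\vartheta}\big).
\end{equation}
If $\vartheta\le1$, the right side is at most $\alpha$.

Suppose $\vartheta>1$. Put $s=1+\vartheta$ and
\[
B=\max_{x>0}xe^{-\tau(x-1)}=\frac{1}{e(1-\alpha)\tau},
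\]
so that $G(\alpha)=\alpha\max(1,B-1)$. By concavity, $\Psi_\vartheta$ lies below its first two linear pieces:
\[
\Psi_\vartheta(x)\le\vartheta x,\qquad \Psi_\vartheta(x)\le x+1-2/s .
\]
If $w\ge\alpha s$, the first bound and \eqref{D} give
\[
D\le\alpha\vartheta-\alpha s\big(1-e^{-\tau\vartheta}\big)=\alpha\big(se^{-\tau\vartheta}-1\big)\le\alpha(B-1).
\]
If $w<\alpha s$, the second gives
\[
D\le\alpha+\frac ws\big(se^{-\tau\vartheta}-2\big)\le\alpha+\alpha\max(0,B-2)=G(\alpha).
\]

(ii) Take a single nonzero mean, equal to one, and reject everything with probability $\alpha$. The gain tends to $\alpha$.

It remains to attain $\alpha(B-1)$. Put $w=\alpha/\tau\in(0,1)$ and $\theta=1/\tau-1>0$. Take $\bm\mu^\circ$ in the boundary regime with $\mu=1$ and this $\theta$. Replace one zero entry by $\sqrt{2\log n}+y$, where $\Phi(y)=1-w$. For that coordinate, $\PP(T_i\le t)\to1-w$ for every fixed $t>0$.

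Consider the procedure that always rejects rank one and nothing else. Its FWER tends to $w/(1+\theta)=\alpha$, so its AnyPwr tends to $1-\alpha$. The power of \Sidak's procedure tends to $1-we^{-\tau\theta}=1-\alpha B$. The gain tends to $\alpha(B-1)$.

(iii) Here $\theta=1/\alpha-1\ge1$ and $\Psi_\theta(\alpha)=1-\alpha$. Apply Theorems \ref{upper} and \ref{simes} and Proposition \ref{sidak}. \qed

\section{Proof of the result in Section \ref{sec5}}

We check each place where the one-sided form of the problem was used.

After averaging over sign changes with $\Sigma=I$, the signs of the observations are uniform and independent of their absolute values. They serve only as extra randomization, so Step 1 of the proof of Proposition \ref{master} is unchanged.

The densities $f_i$ are again non-increasing and equal to one under the null. With $z=z_{v/2}$,
\begin{equation}\label{cosh}
\tfrac12e^{|\mu_i|z-\mu_i^2/2}\le f_i(v)\le\tfrac12e^{|\mu_i|z-\mu_i^2/2}+\tfrac12 .
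\end{equation}
The upper bound gives the estimate $O((\log n)^{-1/2})$ in \eqref{small}. Since $n_1/n\to0$, the two bounds give the first limit in \eqref{flat}; this is where the factor two enters. The second limit follows by applying Mills' ratio to both terms of $F(v)=\bar\Phi(z-\mu)+\bar\Phi(z+\mu)$.

Lemma \ref{dep}(a) was proved for arbitrary events determined by single coordinates. In part (b), each event $\{T_i\le t_l\}$ now has two thresholds, and both satisfy $\bar\Phi(|c|)\le x_i$.

In Step 5 of the proof of Theorem \ref{upper}, take $z=z_{L/n}$ and discard the $o(n_1)$ indices with $|\mu_i|>z$. The lower bound in \eqref{cosh} increases in $|\mu_i|\in[0,z]$, so again $\liminf\Lambda_n'(2L)\ge\theta$.

The remaining arguments use only these facts. This proves Theorem \ref{two}. \qed

\end{document}
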